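# The Sharp Trade-off between Communication and Objective Value in Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated *zeroth-order optimization* (ZOO), $N$ clients minimize the average of black-box functions that they hold separately. Recent algorithms model these functions as Gaussian process samples and exchange whole surrogate functions, at the price of longer messages. We determine what messages of a given length can achieve. For independent samples with the squared exponential kernel on $[0,1]^d$, the best expected objective value attainable with $B=d^K$ bits is

$$-(1+o(1))\max\left\{\frac{\sqrt{d\ln d}}{N},\ \sqrt{\frac{d\ln K}{N}}\right\}$$

as $d,K\to\infty$ with $K\le d$ and $N\le\sqrt B$. For polynomial budgets we determine the value up to a constant factor. The impossibility result covers every randomized interactive protocol, with unlimited rounds, queries and computation, and a single round matches it. For fixed $N$, collaboration therefore has a sharp threshold: below $\exp(d^{1/N-o(1)})$ bits, nothing is asymptotically better than letting one client minimize its own function. The proof converts an arbitrary protocol into a sequence of kernel surrogates with sub-Gaussian errors, in which only one client's surrogate changes at a time.

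## 1 Introduction

Shu, Lin, Dai and Low [1] study federated ZOO under a *Gaussian process* (GP) prior. In their algorithm FZooS, each client fits a surrogate to its past queries and transmits it as a vector of $M$ feature weights. The averaged vector describes the global function over a region, whereas a gradient describes it at one point. They name two limitations: the cost of transmitting these vectors, and the difficulty of high dimensions. Both lead to one question, which also arises in federated Bayesian optimization [2, 3]. *How good a point can heterogeneous clients find with a given amount of communication?*

Convergence to a stationary point does not answer this question, because it says nothing about the value reached. Even for one client, Wu et al. [4] studied the quality of local solutions empirically and left its explanation open. An analysis of one encoding does not answer it either. A client may explore its entire function and then send any nonlinear summary, chosen in response to all earlier messages.

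We answer the question for the domain of [1] and the kernel used in its experiments, with independent clients. We first describe a framework containing all finite-bit algorithms and explain why lower bounds in it are difficult (Sec. 3). We then give three one-round algorithms (Sec. 4). Our main theorem shows that no protocol improves on the best of them by more than a constant factor, and that this factor tends to one for superpolynomial budgets or for $N=o(\ln d)$ (Sec. 5).

Two consequences stand out. For fixed $N$, reaching a fraction $c\in(N^{-1/2},1)$ of the optimal value takes $\exp(d^{c^2+o(1)})$ bits, although the minimizer can be written down in $O(d\log d)$ bits. For $N\ge\ln d$, every polynomial-communication algorithm gains at most a constant factor more than one signed finite-difference step. Related work is discussed in Appx. A.

## 2 Problem Setup and Notations

Let $\mathcal X=[0,1]^d$ and $k(x,x')=\exp(-\|x-x'\|^2/2)$. Client $i\in[N]$ holds $f_i\sim\mathcal{GP}(0,k)$, and the goal is

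$$\min_{x\in\mathcal X}F(x),\qquad F\triangleq\frac1N\sum_{i\in[N]}f_i .$$

A query returns $f_i(x)+\zeta$ with fresh noise $\zeta\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$ is fixed. We take the $f_i$ to be independent. This is the case in which averaging local posterior means, as in [1], gives the posterior mean of $F$. We drop the additional condition $|f_i|\le1$ of [1], which a typical high-dimensional sample violates.

The *gain* of an output $\hat x$ is $\mathbb E[-F(\hat x)]$. A fixed point has gain zero. The global minimizer has gain

$$\mathrm{OPT}=(1+o(1))\sqrt{d\ln d/N},$$

by (3) and (9) below.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, and let $\gamma$ be the law of a sample $f$. For $u\in\mathcal H$, we write $\langle u,f\rangle\sim\mathcal N(0,\|u\|_{\mathcal H}^2)$ for the associated Gaussian linear functional, so that $\langle k(x,\cdot),f\rangle=f(x)$. Throughout, $\operatorname{vol}$ is Lebesgue measure **normalized so that a ball of radius $r$ has volume $r^d$**.

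## 3 Framework and Challenges

### 3.1 Communication Framework

A *$B$-bit protocol* has a random seed independent of the functions, and writes at most $B$ bits on a public board. The seed and the bits written so far determine who speaks next. The next bit is any measurable function of these and of the speaker's **entire function** $f_i$. The output $\hat x\in\mathcal X$ is a function of the seed and the final board.

Queries and computation are free in this model. So are messages from the server, since every client can compute them. Query noise is part of the seed. For example, $R$ rounds of FZooS with $b$-bit numbers form a protocol with $B=NR(M+d)b$.

Let $V(d,N,B)$ be the supremum of the gain over all $B$-bit protocols, and define

$$K\triangleq\min\{\log_d B,\ d\}.$$

### 3.2 Challenges

**Counting information is not enough.** The usual maximal inequality over the $2^B$ possible outputs gives $V=O(\sqrt{B/N})$. This is uninformative once $B$ exceeds order $d\ln d$. The difficulty lies in finding a good point, not in describing it.

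**Posteriors are not Gaussian.** A client can announce a hash of its own minimizer. The conditional law of its function is then a mixture of many very different components, and its mean says little about its tails. We need tail bounds with the correct exponent at probabilities as small as $e^{-\Theta(d\ln d)}$.

The following decomposition supplies them (proof in Appx. C.1).

**Proposition 1.** *Let $\epsilon\in(0,1]$, $b\ge1$ and $\Lambda=200\sqrt{b/\epsilon}$. Every measurable set of functions can be partitioned into a remainder of $\gamma$-measure at most $e^{-b}$ and countably many cells of positive measure. Each cell $A$ has a surrogate $m_A\in\mathcal H$ with $\|m_A\|_{\mathcal H}\le\Lambda$ and*

$$\mathbb E\big[e^{\langle u,f-m_A\rangle}\,\big|\,f\in A\big]\le\Lambda\, e^{(1+\epsilon)\|u\|_{\mathcal H}^2/2}\qquad\text{for all }u\in\mathcal H .$$

Thus whatever a client has revealed can be refined into a kernel surrogate. Up to the factor $\Lambda$, its error has tails essentially no heavier than those of the prior.

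## 4 One-Round Algorithms

Fix a large constant $\rho$. For $s\in(0,1]$, let $P_s$ be a maximal $\rho$-separated subset of $[0,s]^d$.

**Algorithm 1 (one client decides).** Client 1 estimates $f_1$ on $P_1$ by repeated queries and sends the point with the smallest estimate.

**Algorithm 2 (surrogate transfer).** Set $J=\lfloor K/8\rfloor$, $s=\sqrt{J/(2d)}$ and $M=d^{2J}$. Fix the design $z_1,\dots,z_M\in P_s$ given in Appx. C.5. Let $\mathbf G$ be its kernel matrix, and define the shared features

$$\phi(x)=(\mathbf G+\sigma^2\mathbf I)^{-1/2}\,[k(x,z_j)]_{j\in[M]} .$$

1. Client $i$ queries the design, obtains $y_i\in\mathbb R^M$, and computes $w_i=(\mathbf G+\sigma^2\mathbf I)^{-1/2}y_i$. Its posterior mean is $\phi(x)^\top w_i$.
2. It rounds each entry to the nearest multiple of $M^{-1/2}$ in $[-\sqrt M,\sqrt M]$ and sends the result $\hat w_i$.
3. The server outputs a minimizer of $\phi(x)^\top\frac1N\sum_i\hat w_i$ over $P_s$.

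Averaging the weights of shared features is the idea of [1]. Here the search region is matched to the message length, and the surrogate is minimized globally on that region.

**Algorithm 3 (one signed step).** Let $x_0$ be the center of $\mathcal X$. For each coordinate $j$, each client queries $x_0\pm e_j/2$ and sends the sign of the difference. The server moves coordinate $j$ by $1/(2\sqrt d)$ against the majority sign, breaking ties arbitrarily. This is one step of zeroth-order sign descent with majority vote [5, 6].

## 5 Theoretical Analysis

### 5.1 Surrogate Analysis

A surrogate of moderate norm can be comparable to its maximum only on a small region (proof in Appx. C.2).

**Proposition 2.** *For every $\epsilon\in(0,1)$ there is $C_0\ge1$ such that the following holds for $d\ge C_0$ and $1\le K\le d^{1-\epsilon}$. Let $\mathcal D'\subset\mathbb R^d$ be compact and convex. Suppose that $\|m\|_{\mathcal H}\le d^K$ and $|m|\le1$ on $\mathcal D'$, and let $E=\{x\in\mathcal D':m(x)\ge\epsilon\}$. Then:*

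*(a) $E$ is covered by at most $d^{3K}$ balls of radius $R=\sqrt{6K\ln d}$ centered in $E$;*

*(b) $\operatorname{vol}(E)\le(C_0K)^{(1+\epsilon)d/2}$.*

Part (b) removes the factor $\ln d$ from the effective squared radius. This is what makes the main theorem tight for polynomial budgets.

### 5.2 Communication Analysis

**Theorem 1 (limit for all protocols).** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds for all $d\ge C$, $N\ge1$ and $B\ge d$. With probability at least $1-e^{-d/4}$, the output of any given $B$-bit protocol satisfies*

$$|F(\hat x)|\le(1+\epsilon)\max\left\{\frac{\sqrt{d\ln d}}N,\ \sqrt{\frac{d\ln(CK)}N}\right\}.$$

*The same expression bounds $V(d,N,B)$.*

**Theorem 2 (matching algorithms).** *For every $\epsilon\in(0,1)$ there are $\rho$ and $C=C(\epsilon,\sigma)$ such that, for $d\ge C$ and $B\ge\max\{N,2d\}^2$:*

*(i) Algorithm 1 uses at most $d\log_2d$ bits and gains at least $(1-\epsilon)\sqrt{d\ln d}/N$.*

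*(ii) If $K\ge C$, Algorithm 2 uses at most $B$ bits and $B$ queries, and gains at least $(1-\epsilon)\sqrt{d\ln K/N}$.*

*(iii) Algorithm 3 uses $Nd$ bits and $2Nd$ queries, and gains at least $\frac15\sqrt{d/((1+2\sigma^2)N)}$.*

The proofs are in Appx. C.4 and C.5. Comparing the two theorems gives the trade-off.

**Corollary 1.** *Let $d\to\infty$ with $B\ge\max\{N,2d\}^2$. Then*

$$\frac{V(d,N,B)}{\mathrm{OPT}}=\Theta\left(\sqrt{\max\left\{\frac1N,\ \frac{\ln K}{\ln d}\right\}}\right).$$

*If $K\to\infty$ or $N=o(\ln d)$, the implicit factor is $1+o(1)$.*

This has three consequences.

**(a) Collaboration has a threshold.** Fix $N\ge2$ and $c\in(0,1)$. If $c<N^{-1/2}$, then $d\log_2d$ bits suffice for gain $c\cdot\mathrm{OPT}$. If $c>N^{-1/2}$, the least sufficient budget is $\exp(d^{c^2+o(1)})$.

**(b) Polynomially long surrogates buy only a constant factor.** For $N\ge\ln d$ and $B=d^{O(1)}$, every protocol gains $O(\sqrt{d/N})$. Algorithm 3 already attains this order, which is a vanishing fraction of $\mathrm{OPT}$. No other choice of features, compression or gradient correction changes this.

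**(c) Above the threshold, surrogate transfer is optimal.** If $K\to\infty$ and $N\ln K\ge\ln d$, one round of surrogate averaging attains the optimal leading constant. Further interaction affects only lower-order terms.

### 5.3 Query Analysis

Algorithm 1 is cheap in bits but expensive in queries. Since a GP is a sum of many independent GPs, Theorem 1 also limits what queries can achieve (proof in Appx. C.6).

**Corollary 2.** *Allow unlimited communication but at most $n$ noisy queries in total, where $n\ge\max\{N,2d\}^2$. Put $K_n=\min\{\log_dn,d\}$. As $d\to\infty$, the optimal gain is $\Theta_\sigma(\sqrt{d\ln K_n/N})$. If $K_n\to\infty$, it is $(1+o(1))\sqrt{d\ln K_n/N}$.*

## 6 Conclusion and Discussion

We have determined how the attainable objective value in federated ZOO depends on communication under a high-dimensional GP prior. To leading order, it is optimal either to let one client decide or to average surrogates once.

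The result has three limitations. First, when $K$ is bounded and $N=\Omega(\ln d)$, we determine the order of the gain but not its constant. Second, the statements are asymptotic and information-theoretic, and Algorithms 1 and 2 use exhaustive search. Third, the proof uses independence between clients and the squared exponential kernel. Clients that share an unknown common component remain an open case.

## Appendix A. Related Work

**Federated optimization with kernel models.** Existing methods exchange random-feature weights [1, 2], Nyström statistics [7], or distributions over the location of an optimum [3]. These works study particular algorithms. We know of no earlier bound on the objective value attainable by arbitrary interactive protocols under a high-dimensional GP prior, beyond the counting bound of Sec. 3.2.

**Lower bounds.** Classical communication bounds concern worst-case convex objectives [8, 9]. The non-convex bounds of [10] concern one-shot learning of worst-case losses. Dudeja and Hsu [11] treat interactive protocols on Gaussian data, for estimating a planted signal. Hardness results for optimizing unplanted Gaussian landscapes [13, 14] restrict the algorithm to be Lipschitz or of low degree, whereas Theorem 1 restricts only its communication.

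Finding a point that is good for every client resembles set intersection under product distributions [12]. However, values at well-separated points are far from jointly independent here. Indeed, Algorithm 2 searches $K^{\Theta(d)}$ such points using only $d^K$ bits.

**Techniques.** Proposition 1 is a Gaussian counterpart of the density-restoring partitions used in lifting theorems [15]. It is also related to Eldan's decompositions of measures into exponential tilts [16]. Following the Gaussian centers of a protocol's rectangles, with refinements that keep their conditional laws regular, appears in [17]. We do not use results from these papers.

## Appendix B. Gaussian Preliminaries

Expanding $k(c+y,c+y')=e^{-\|y\|^2/2}e^{-\|y'\|^2/2}e^{\langle y,y'\rangle}$ shows that every $m\in\mathcal H$ has, around every $c$, a representation

$$m(c+y)=e^{-\|y\|^2/2}\sum_{j\ge0}\frac{\langle T_j,y^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_j\|T_j\|_{\mathrm F}^2=\|m\|_{\mathcal H}^2. \tag{1}$$

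A sample $f$ has the same expansion with independent standard Gaussian tensors. Its $j$th term has variance $e^{-\|y\|^2}\|y\|^{2j}/j!$. Moreover,

$$\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}\le\|x-x'\|, \tag{2}$$

so $m$ is $\|m\|_{\mathcal H}$-Lipschitz.

We use three standard facts about centered, separable, almost surely bounded Gaussian processes [18].

- *Borell–TIS.* If all variances are at most $s^2$, then $\mathbb P(\sup X>\mathbb E\sup X+t)\le e^{-t^2/(2s^2)}$.
- *Sudakov–Fernique.* If $\mathbb E(X_p-X_q)^2\le\mathbb E(Y_p-Y_q)^2$ for all $p,q$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Dudley.* $\mathbb E\sup X\le C\int_0^\infty\sqrt{\ln\mathsf N(r)}\,dr$, where $\mathsf N(r)$ is the covering number in the $L^2$ metric of the process.

Let $\mathcal D$ be the ball of radius $2\sqrt d$ about the origin. It has a $1$-net of size at most $(5\sqrt d)^d$. By (2) and comparison with a linear process, the expected supremum of $f$ on a unit ball is at most $\sqrt d$. Hence

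$$\mathbb P\Big(\sup_{\mathcal D}|f|>\sqrt d+t\Big)\le2(5\sqrt d)^de^{-t^2/2}. \tag{3}$$

Since $\sqrt NF$ has law $\gamma$, this also gives $\mathbb E\sup_{\mathcal X}F^2=O(d\ln d/N)$.

In all proofs, $d$ is sufficiently large in terms of $\epsilon$, and of $\sigma$ where queries are involved.

## Appendix C. Theoretical Analyses

### C.1 Proof of Proposition 1

It suffices to find one cell inside any set $S$ with $\gamma(S)>e^{-b}$. A maximal disjoint family of cells is then countable and leaves a remainder of measure at most $e^{-b}$.

For $h\in\mathcal H$, define

$$\Psi(h)=e^{-(1+\epsilon)\|h\|_{\mathcal H}^2/2}\,\mathbb E\big[\mathbf 1_S\,e^{\langle h,f\rangle}\big]\le e^{-\epsilon\|h\|_{\mathcal H}^2/2}.$$

Choose $h$ with $\Psi(h)\ge\frac12\sup\Psi$. Since $\Psi(0)>e^{-b}$, we have $\|h\|_{\mathcal H}\le2\sqrt{b/\epsilon}$. Put $m=(1+\epsilon)h$, so that $\|m\|_{\mathcal H}\le\Lambda$.

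Let $\nu$ be the probability measure proportional to $\mathbf 1_Se^{\langle h,f\rangle}\gamma$. For every $u\in\mathcal H$,

$$\mathbb E_\nu e^{\langle u,f-m\rangle}=\frac{\Psi(h+u)}{\Psi(h)}\,e^{(1+\epsilon)\|u\|_{\mathcal H}^2/2}\le2e^{(1+\epsilon)\|u\|_{\mathcal H}^2/2}. \tag{4}$$

If $h=0$, take $A=S$. Otherwise, (4) with $u=\pm h/\|h\|_{\mathcal H}$ gives

$$\nu\big(|\langle h,f-m\rangle|>4\|h\|_{\mathcal H}\big)\le4e^{-3}<\tfrac12 .$$

Hence there is an interval $I$ of length one such that $A=S\cap\{\langle h,f\rangle\in I\}$ satisfies

$$\nu(A)\ge\frac1{2(8\|h\|_{\mathcal H}+1)}\ge\frac1{34\sqrt{b/\epsilon}}.$$

On $A$, the density $d\nu/d\gamma$ varies by a factor of at most $e$. Therefore $\gamma(\cdot\mid A)\le34e\sqrt{b/\epsilon}\;\nu$. Combining this with (4) and $68e<200$ proves the claim with $m_A=m$. ∎

### C.2 Proof of Proposition 2

**(a)** Suppose that $x_1,\dots,x_n\in E$ are pairwise at least $R$ apart. Their mutual kernel values are at most $d^{-3K}$, so

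$$n\epsilon\le\Big\langle m,\sum_jk(x_j,\cdot)\Big\rangle_{\mathcal H}\le d^K\sqrt{n+n^2d^{-3K}}.$$

Thus $\epsilon^2\le d^{2K}/n+d^{-K}$, which gives $n\le2d^{2K}/\epsilon^2\le d^{3K}$. A maximal such set provides the cover.

**(b)** Note that $d^{3K}\le2^d$ and $R\le\sqrt d$. If $K>d^{1/3}$, part (a) already gives

$$\operatorname{vol}(E)\le(24K\ln d)^{d/2}\le K^{(1+\epsilon)d/2}.$$

Let $K\le d^{1/3}$, and suppose for contradiction that $\operatorname{vol}(E)>(C_0K)^{d/2}$. One ball of the cover then meets $E$ in a set $E'$ of volume at least $r_0^d$, where $r_0=\sqrt{C_0K}/2$.

*Step 1: finding nearly orthogonal directions.* Let $c$ maximize

$$Z(c)=\int_{E'}e^{-d\|x-c\|^2/(2R^2)}\,\operatorname{vol}(dx).$$

Evaluating $Z$ at the center of the ball shows that $Z(c)\ge e^{-d/2}r_0^d$. Let $\nu$ be the probability measure on $E'$ with density proportional to the integrand, and write $v=x-c$. The inequality $Z(c+R^2u/d)\le Z(c)$ reads

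$$\mathbb E_\nu e^{\langle u,v\rangle}\le e^{R^2\|u\|^2/(2d)}\qquad(u\in\mathbb R^d). \tag{5}$$

In particular, $c$ is the mean of $\nu$. Hence $c\in\mathcal D'$ and $\|v\|\le2R$. Also,

$$\nu(\|v\|\le r_0/2)\le(r_0/2)^d/Z(c)\le(\sqrt e/2)^d\le\tfrac12 .$$

Split $[r_0/2,2R]$ into intervals of length $\epsilon d^{-K}/2$. For some $r\ge r_0/2$, the shell $r\le\|v\|\le r+\epsilon d^{-K}/2$ has $\nu$-mass at least $d^{-3K}$. Let $\theta=v/\|v\|$, with $v$ drawn from $\nu$ conditioned on this shell, and let $\theta'$ be an independent copy.

Set $J=2\lceil14K\rceil\le30K$. Since $r^2\ge C_0K/16$, we may assume that $r^2\ge J$. By (5), $\mathbb E_\nu\langle u,v\rangle^J\le2(JR^2/d)^{J/2}$ for unit vectors $u$. Using $R^2/d\le d^{-1/2}$, we obtain for all $j\ge J$

$$\|\mathbb E\,\theta^{\otimes j}\|_{\mathrm F}^2=\mathbb E\langle\theta,\theta'\rangle^j\le\mathbb E\langle\theta,\theta'\rangle^J\le2d^{3K}\Big(\frac{JR^2}{dr^2}\Big)^{J/2}\le2d^{-4K}. \tag{6}$$

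*Step 2: reducing to a polynomial.* Let $\varphi(s)=\mathbb E\,m(c+s\theta)$. By convexity of $\mathcal D'$, we have $|\varphi|\le1$ on $[0,r]$. Since $m$ is $d^K$-Lipschitz, $\varphi(r)\ge\epsilon/2$.

Insert (1) into $\varphi$. By (6) and Cauchy–Schwarz, the terms with $j\ge J$ contribute at most $\sqrt2\,d^{-2K}\|m\|_{\mathcal H}\le\epsilon/4$ in absolute value. The remaining terms equal $e^{-s^2/2}p(s)$ for a polynomial $p$ of degree less than $J$. Therefore

$$\max_{[0,\sqrt J]}|p|\le2e^{J/2},\qquad p(r)\ge\tfrac\epsilon4e^{r^2/2}.$$

Chebyshev's bound on the growth of a polynomial outside an interval gives $|p(r)|\le(4r/\sqrt J)^J\max_{[0,\sqrt J]}|p|$. With $y=r^2/J$, it follows that

$$\epsilon/8\le(16y\,e^{1-y})^{J/2}.$$

Since $y\ge C_0/480$, this is false for large $C_0$. ∎

### C.3 Properties of a Typical Sample

**Lemma C.1.** *For every $\epsilon\in(0,1)$ there is $\rho_1\ge1$ with the following property. Fix $R>0$. With probability at least $1-e^{-d}$, a sample $f$ satisfies:*

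*(a) $\sup_{\mathcal D}|f|\le(1+\epsilon)\sqrt{d\ln d}$.*

*(b) For every ball $Q$ of radius $R\ge 1$ centered in $\mathcal D$ and every integer $a\ge\epsilon\sqrt{d\ln d}$,*

$$\operatorname{vol}\{x\in Q\cap\mathcal D:|f(x)|\ge a\}\le\max\big\{\rho_1^d,\ (2R)^de^{-(1-\epsilon)a^2/2}\big\}.$$

*(c) For every $x\in\mathcal D$, with $v$ uniform in the ball of radius $\epsilon$ about the origin,*

$$\mathbb E_v\big|f(x+v)-e^{-\|v\|^2/2}f(x)\big|\le d^{1/3}.$$

We call such a sample *typical*.

*Proof.* Part (a) fails with probability at most $e^{-2d}$ by (3).

**(b)** Each $Q$ lies in a ball of radius $2R$ about a point of a fixed $1$-net of $\mathcal D$. Fix one such ball and one $a$. Put $n=\lceil8/\epsilon^3\rceil$, and choose $\rho_0\ge1$ with $ne^{-\rho_0^2/2}\le\epsilon/2$.

If $n$ points are pairwise at least $\rho_0$ apart, every signed sum of their values has variance at most $(1+\epsilon/2)n$. So $|f|\ge a$ at all of them with probability at most $2^ne^{-n(1-\epsilon/2)a^2/2}$.

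Suppose that $\{|f|\ge a\}$ occupies volume at least

$$y=\max\{2n\rho_0^d,\ (2R)^de^{-(1-\epsilon)a^2/2}\}$$

in the ball. Choosing points one after another shows that its $\rho_0$-separated $n$-tuples have product volume at least $(y/2)^n$. By Markov's inequality, this event has probability at most

$$(2/y)^n(2R)^{nd}\,2^ne^{-n(1-\epsilon/2)a^2/2}\le4^ne^{-n\epsilon a^2/4}\le4^nd^{-2d}.$$

Take a union bound over the net and over $a\le d$. For larger $a$, the set is empty by (a). This proves (b) with $\rho_1=2\rho_0$, outside a further event of probability at most $e^{-2d}$.

**(c)** The process $g_x(v)=f(x+v)-e^{-\|v\|^2/2}f(x)$ has variance at most one. Its covariance is

$$e^{-(\|v\|^2+\|v'\|^2)/2}\big(e^{\langle v,v'\rangle}-1\big),$$

which is at most $2|\langle v,v'\rangle|$ in absolute value. Its covariance operator on $L^2$ of the uniform measure therefore has Hilbert–Schmidt norm at most $2/\sqrt d$. By Borell–TIS,

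$$\mathbb P\big(\|g_x\|_{L^2}>1+d^{1/3}/2\big)\le e^{-d^{7/6}/16}.$$

Apply this on a $(1/d)$-net of $\mathcal D$, which has $e^{O(d\ln d)}$ points.

The process $\langle u,\nabla f(x)\rangle$, for $\|u\|=1$ and $\|x\|\le3\sqrt d$, has unit variance and an $O(1)$-Lipschitz $L^2$ metric. By Dudley and Borell–TIS, its supremum is at most $d$ except with probability $e^{-d^2/4}$. On that event, moving $x$ to the net changes $g_x$ by at most $2$. This proves (c), and the failure probabilities sum to less than $e^{-d}$. ∎

### C.4 Proof of Theorem 1

We take $\epsilon\le1/100$ and prove the bound with $1+O(\epsilon)$ in place of $1+\epsilon$, which is equivalent.

If $N=1$ or $K>d^{1-\epsilon}$, Lemma C.1(a) applied to $\sqrt NF$ suffices. So assume that $B=d^K$ with $1\le K\le d^{1-\epsilon}$. We first treat $2\le N\le\ln^2d$. Define

$$U=\max\big\{\sqrt{d\ln d},\ \sqrt{Nd\ln(C_1K)}\big\}.$$

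Let $C_0$ be the constant of Proposition 2 for $\epsilon/3$. Choose $C_1\ge4C_0$, depending only on $\epsilon$, so large that

$$\max\Big\{4\sqrt{Nd},\ \sqrt{2Nd\ln(2\rho_1)},\ \sqrt{2Nd\ln(e^2/\epsilon)}\Big\}\le\epsilon U. \tag{7}$$

We will show that $\sum_i|f_i(\hat x)|\le(1+11\epsilon)U$ with probability at least $1-e^{-d/4}$.

The idea is to follow each point until the surrogates first become appreciable there. At that moment the point lies in a small set, and every client except the speaker is still unlikely to have a large value at it.

**Step 1: from the protocol to surrogates.** Fix the seed, and pad the protocol to exactly $B$ bits. For a node $z$ of the protocol tree, let $S_i(z)$ be the set of functions consistent with client $i$'s bits on the path to $z$. The inputs that reach $z$ form the product set $\prod_iS_i(z)$.

Partition each distinct set $S_i(z)$ once, using Proposition 1 with $b=3B$. For the set of all functions, use a single cell with surrogate zero. The probability that some client's function lies in one of its remainders is at most $N2^{B+1}e^{-3B}\le e^{-d}$.

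Let $\Omega_t$ consist of the node reached after $t$ bits and the $N$ cells at that node that contain the inputs. Let $m_{1,t},\dots,m_{N,t}$ be the surrogates of these cells. If an input lies in a remainder at time $t$, all sets indexed by $t$ below are taken to be empty. The construction has three properties.

- All $m_{i,0}$ are zero.
- From time $t-1$ to time $t$, only the surrogate of the speaker $i_t$ can change. The state $\Omega_t$ determines $i_t$.
- Each value of $\Omega_t$ occurs exactly on a product of cells. Given $\Omega_t$, the clients' functions are therefore independent and obey Proposition 1.

For nonempty $I\subset[N]$, a union bound over signs and a Chernoff bound give, for $y\ge0$,

$$\mathbb P\Big(\sum_{i\in I}|f_i(x)-m_{i,t}(x)|\ge y\ \Big|\ \Omega_t,(f_i)_{i\notin I}\Big)\le(2\Lambda)^N\exp\Big(-\frac{y^2}{2(1+\epsilon)|I|}\Big). \tag{8}$$

In our parameter range, $N\Lambda\le d^K$, and both $B$ and $(2\Lambda)^N$ are $e^{o(d)}$.

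Write

$$W_t(x)=\sum_i|m_{i,t}(x)|,\qquad T(x)=\sum_i|f_i(x)|.$$

For integers $0\le j\le\sqrt d$, let $\mathcal D_j$ be the ball of radius $\sqrt d+j$ about the origin. Thus $\mathcal X\subset\mathcal D_0$ and $\mathcal D_j\subset\mathcal D$. We use Lemma C.1 with $R=\sqrt{6K\ln d}$. All $f_i$ are typical except with probability $Ne^{-d}$.

**Step 2: few crossing points have large true values.** Fix $t\ge1$, $j$, and an integer $w$ with $(1+9\epsilon)U\le w\le d$. If $\max_{\mathcal D_j}W_t\le3w$, define

$$E_{t,j,w}=\Big\{x\in\mathcal D_j:\ W_t(x)\ge\epsilon w,\ \ \sum_{i\ne i_t}|m_{i,t}(x)|\le\epsilon w\Big\}.$$

Otherwise let $E_{t,j,w}$ be empty. This set is determined by $\Omega_t$.

Apply Proposition 2, with $\epsilon/3$, to the $2^N$ functions $\sum_i\pm m_{i,t}/(3w)$. It shows that $E_{t,j,w}$ has volume at most $(C_1K)^{(1+\epsilon)d/2}$ and is covered by at most $2^d$ balls of radius $R$ centered in $\mathcal D$.

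Condition on $\Omega_t$ and on a typical $f_{i_t}$. Split $E_{t,j,w}$ according to the value of $a=\lfloor|f_{i_t}(x)|\rfloor$, which is at most $(1+\epsilon)\sqrt{d\ln d}$. The part with value $a$ has volume at most $e^{\ell_a/2}$, where

$$\ell_a=\begin{cases}(1+\epsilon)\,d\ln(C_1K),&a<\epsilon\sqrt{d\ln d},\\[2pt]\max\{2d\ln(2\rho_1),\ d\ln K-(1-2\epsilon)a^2\},&a\ge\epsilon\sqrt{d\ln d}.\end{cases}$$

The second line follows from Lemma C.1(b), since in that case $2d\ln(4R)=d\ln(96K\ln d)\le d\ln K+\epsilon a^2$.

We claim that

$$a+\sqrt{(N-1)\ell_a}\le(1+2\epsilon)U .$$

There are three cases.

- If $a<\epsilon\sqrt{d\ln d}$, the two terms are at most $\epsilon U$ and $(1+\epsilon)U$.
- If $\ell_a=2d\ln(2\rho_1)$, they are at most $(1+\epsilon)U$ and $\epsilon U$, by (7).
- Otherwise $a^2+\ell_a\le d\ln K/(1-2\epsilon)$. By Cauchy–Schwarz, the sum is at most $\sqrt{N(a^2+\ell_a)}\le(1+2\epsilon)U$.

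Now suppose that $x$ lies in the part with value $a$ and that $T(x)\ge(1-\epsilon)w$. Then

$$\sum_{i\ne i_t}|f_i(x)-m_{i,t}(x)|\ge(1-\epsilon)w-(a+1)-\epsilon w\ge(1-3\epsilon)w-a\triangleq y_a .$$

We have $(1-3\epsilon)w\ge\sqrt{1+\epsilon}\,(1+3\epsilon)U$. Together with the claim and (7), this gives

$$y_a\ge\sqrt{1+\epsilon}\,\Big(\sqrt{(N-1)\ell_a}+\sqrt{2Nd\ln(e^2/\epsilon)}\Big).$$

By (8), the conditional probability that $T(x)\ge(1-\epsilon)w$ is therefore at most $(2\Lambda)^Ne^{-\ell_a/2}\epsilon^de^{-2d}$.

Integrate over $x$, and sum over the $e^{o(d)}$ choices of $a,t,j,w$. Markov's inequality shows that, outside an event of probability $e^{-d}$, whenever all $f_i$ are typical we have

$$\sum_{t,j,w}\operatorname{vol}\{x\in E_{t,j,w}:T(x)\ge(1-\epsilon)w\}<\tfrac12\epsilon^d. \tag{$*$}$$

**Step 3: a large surrogate value would create many such points.** Let $x_{t,j}$ be a maximizer of $W_t$ on $\mathcal D_j$, chosen as a function of $\Omega_t$. Consider the inequality

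$$|T(x)-W_t(x)|\le\sqrt{Nd},$$

whose right side is at most $\epsilon U/4$. By (8) with $I=[N]$, Markov's inequality and a union bound, the following hold except with probability $e^{-d/3}$:

- the inequality holds at $\hat x$ for $t=B$;
- for all $t,j$, it holds at $x_{t,j}$ and on at least three quarters of the ball of radius $\epsilon$ about $x_{t,j}$.

Work on the intersection of all the good events so far, which has probability at least $1-e^{-d/4}$. Put $w_j=\max_tW_t(x_{t,j})$. By Lemma C.1(a), $w_j\le2N\sqrt{d\ln d}+\sqrt{Nd}\le d$.

Suppose that $w_0\ge(1+10\epsilon)U$. The sequence $w_j$ is nondecreasing and bounded by $d$, so $w_{j+1}\le2w_j$ for some $j\le\log_2d$. Set $w=\lfloor w_j\rfloor$. Then $w\ge(1+9\epsilon)U$ and $w_{j+1}\le3w$.

Let $t$ attain $w_j$, and let $Q$ be the ball of radius $\epsilon$ about $x_{t,j}$. We have $Q\subset\mathcal D_{j+1}$ and $T(x_{t,j})\ge(1-\epsilon/4)w$. By Lemma C.1(c) and Markov's inequality, on at least three quarters of $Q$,

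$$T(x)\ge e^{-\epsilon^2/2}T(x_{t,j})-4Nd^{1/3}\ge(1-\epsilon)w .$$

Hence, on at least half of $Q$, both $T(x)\ge(1-\epsilon)w$ and $W_t(x)\ge\epsilon w$.

For each such $x$, let $t'$ be the first time at which $W_{t'}(x)\ge\epsilon w$. Since $W_0=0$, we have $t'\ge1$. Only the speaker's surrogate changed at time $t'$, so

$$\sum_{i\ne i_{t'}}|m_{i,t'}(x)|\le W_{t'-1}(x)<\epsilon w .$$

Therefore $x\in E_{t',j+1,w}$. These points have volume at least $\epsilon^d/2$, which contradicts $(*)$.

We conclude that $w_0<(1+10\epsilon)U$. Thus $T(\hat x)\le w_0+\epsilon U/4\le(1+11\epsilon)U$, as required.

**Step 4: many clients.** If $N>\ln^2d$, divide the clients into $n=\lceil\ln d\rceil$ groups, each of size at most $N/n+1\le(1+\epsilon)N/n$. Let $g_l$ be the sum of the functions in group $l$, divided by the square root of the group's size. The $g_l$ are independent with law $\gamma$.

The deviations of the $f_i$ from their group means are independent of all the $g_l$, so they can be included in the seed. The protocol is then a $B$-bit protocol for $n$ clients holding $g_1,\dots,g_n$. Since $n\ge\ln d$, Steps 1–3 give

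$$N|F(\hat x)|\le\sqrt{(1+\epsilon)N/n}\,\sum_l|g_l(\hat x)|\le(1+O(\epsilon))\sqrt{Nd\ln(C_1K)}.$$

Finally, by Cauchy–Schwarz and Appx. B, the failure event contributes $O(e^{-d/8}\sqrt{d\ln d/N})$ to the gain. This is absorbed in the bound. ∎

### C.5 Proof of Theorem 2

Again take $\epsilon\le1/100$ and allow losses of $1-O(\epsilon)$. Choose $\rho$ with $e^{-\rho^2/2}=\epsilon$, so that $\rho>2$. Balls of radius $\rho$ about $P_s$ cover $[0,s]^d$, and hence

$$|P_s|\ge\big(s^2d/(2\pi e\rho^2)\big)^{d/2}.$$

Suppose that $s^2d\ge4\pi e\rho^2$. Let $X$ be a centered Gaussian vector indexed by at least half of $P_s$, with $\mathbb E(X_p-X_q)^2\ge2(1-\epsilon)^2$ for $p\ne q$. Sudakov–Fernique comparison with independent variables gives

$$\mathbb E[-\min X]\ge(1-2\epsilon)\sqrt{d\ln\big(s^2d/(2\pi e\rho^2)\big)}. \tag{9}$$

**(i)** The cube is covered by $d^{d/2}$ subcubes of diameter at most $2$, so $|P_1|\le d^{d/2}$. This gives the bit count. Repeat the queries often enough that the expected maximum estimation error on $P_1$ is at most one. By (9) with $s=1$, we get $\mathbb E[-f_1(\hat x)]\ge(1-O(\epsilon))\sqrt{d\ln d}$. The other functions are independent of $\hat x$ and contribute zero in expectation.

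**(ii)** We first choose the design. On $P_s$ we have $\|x\|^2\le J/2$. By the sample version of (1) with $c=0$, the terms of $f(x)$ of degree above $J$ have total variance

$$\mathbb P\big(\mathrm{Poisson}(\|x\|^2)>J\big)\le2/J .$$

Let $\pi$ be uniform on $P_s$. The terms of degree at most $J$ lie in a fixed subspace of $L^2(\pi)$. Let $q_1,\dots,q_D$ be an orthonormal basis of this subspace, where $D\le(d+1)^J$.

Draw $z_1,\dots,z_M$ independently from $\pi$, with noisy observations $y(z_j)$, and consider the estimator

$$\tilde f=\sum_{a\le D}\Big(\frac1M\sum_{j\le M}y(z_j)q_a(z_j)\Big)q_a .$$

Given $f$, it is unbiased for the projection of $f$ onto the subspace. Therefore

$$\mathbb E\|f-\tilde f\|_{L^2(\pi)}^2\le\frac2J+\frac{(1+\sigma^2)D}M\le\frac3J .$$

Fix a design for which this bound holds. The posterior mean $\mu$ is at least as accurate as $\tilde f$, so the posterior variance is at most $6/J$ on at least half of $P_s$. For distinct points $p,q$ of that half, and for $J$ large in terms of $\epsilon$,

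$$\big(\mathbb E(\mu(p)-\mu(q))^2\big)^{1/2}\ge\sqrt{2(1-\epsilon)}-2\sqrt{6/J}\ge\sqrt2\,(1-\epsilon).$$

By (9), $\mathbb E[-\min_{P_s}\mu]\ge(1-3\epsilon)\sqrt{d\ln K}$ for large $K$.

Let $\bar w=\frac1N\sum_iw_i$. The posterior mean of $F$ is $\phi^\top\bar w$, and it has the law of $\mu/\sqrt N$. The entries of the $w_i$ are independent standard Gaussians. Their rounding errors are independent, have mean zero by symmetry, and have variance at most $1/M$. So the averaged error vector has expected norm at most $N^{-1/2}$.

Since $\|\phi(x)\|\le1$ and $\hat x$ is a function of the observations,

$$\mathbb E[-F(\hat x)]=\mathbb E[-\phi(\hat x)^\top\bar w]\ge\frac{(1-3\epsilon)\sqrt{d\ln K}-2}{\sqrt N}.$$

The numbers of bits and of queries are both at most $NM^2=Nd^{4J}\le B$.

**(iii)** For one client, let $\Delta_j$ be the observed difference in coordinate $j$. By symmetry the $\Delta_j$ are uncorrelated, and hence independent. Their variance is $\tau^2=2-2e^{-1/2}+2\sigma^2\le1+2\sigma^2$. For $v\in\{\pm1/(2\sqrt d)\}^d$,

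$$\operatorname{Cov}\big(f(x_0+v),\Delta_j\big)=2e^{-1/4}\sinh(v_j/2).$$

Let $\bar s_j$ be the average of the clients' signs in coordinate $j$. Then

$$\mathbb E[F(x_0+v)\mid\text{signs}]=\frac{\sqrt{2/\pi}}{\tau}\sum_j2e^{-1/4}\sinh(v_j/2)\,\bar s_j .$$

Khintchine's inequality gives $\mathbb E|\bar s_j|\ge1/\sqrt{2N}$. The server's choice of $v$ therefore gains at least

$$\frac{e^{-1/4}}{2\sqrt\pi\,\tau}\sqrt{\frac dN}\ge\frac15\sqrt{\frac d{(1+2\sigma^2)N}}.\qquad∎$$

### C.6 Proof of Corollary 2

Theorem 2(ii) and (iii) with $B=n$ give the attainable gain. For the converse, we may assume that $n\le2^{d/2}$. Otherwise $\ln K_n=(1-o(1))\ln d$, and the bound by $\mathrm{OPT}$ suffices.

Let $L=\lceil\ln d\rceil$, and write $f_i=L^{-1/2}\sum_{l\le L}f_{i,l}$ with independent $f_{i,l}\sim\gamma$. Regard these as the functions of $NL$ virtual clients, whose average is $F/\sqrt L$.

The server runs the query algorithm. To answer a query to $f_i$, the corresponding $L$ virtual clients send their values, clipped to $[-d,d]$ and rounded to multiples of $2^{-d}$. The server combines them and adds fresh $\mathcal N(0,\sigma^2)$ noise. This takes at most $2dLn\le n^3$ bits in total.

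By (3), no value is clipped except with probability $NLe^{-d^2/4}$. Without clipping, and given the functions, the simulated and true transcripts differ in total variation by at most $n\sqrt L\,2^{-d}/\sigma$. Both errors are $e^{-\Omega(d)}$.

Since $NL\ge\ln d$, Theorem 1 shows that, with probability $1-e^{-\Omega(d)}$,

$$\frac{|F(\hat x)|}{\sqrt L}\le(1+\epsilon)\sqrt{\frac{d\ln(3CK_n)}{NL}}.$$

As in Appx. C.4, the failure event has a negligible effect on the gain. ∎
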